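# Sharp Iteration Bounds for Random Coordinate Minimization with Transverse Steps on Degenerate Polynomial Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— The random coordinate minimization method with transverse steps of Calafiore and Possieri converges in probability to the global minimum of a polynomial. This paper determines how many iterations it needs when the minimizers may be arbitrarily degenerate. Consider a polynomial problem in $n\ge2$ variables with compact sublevel sets, whose inequality constraints satisfy the Mangasarian–Fromovitz condition at the minimizers. Let $m$ be the largest number of constraints active at a minimizer, capped at $n-1$. Accuracy $\varepsilon$ is then reached in $O(\varepsilon^{-\gamma})$ expected iterations for some $\gamma<\min\{m+1,(n+m-1)/2\}$, and this threshold cannot be lowered. The bound is explicit in $n$, $m$ and the Łojasiewicz exponent, and it is sharp up to a constant factor for all $n$, $m$ and all exponents $1-1/d$ with $d\ge4$ even. On polyhedra, it is attained by every polynomial whose minimizer is unique and strictly complementary and has a singular reduced Hessian of rank at least three, provided that the coordinate axes are in general position. Constants depend on the problem, and lower bounds refer to the worst initial point in a sublevel set.**

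## I. Problem statement and introduction

### A. Notation

The Euclidean norm is $|\cdot|$, the closed unit ball and the unit sphere of $\mathbb R^n$ are $\mathbb B$ and $\mathbb S$, and $e_1,\dots,e_n$ are the coordinate vectors. The limiting normal cone [12] to a closed set $\Omega$ at $x$ is $N_\Omega(x)$. For convex sets, it is the usual normal cone.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem, but not on the accuracy or on the current iterate. We write $a\asymp b$ if $cb\le a\le Cb$.

### B. Problem statement

Let $n\ge2$, let $f$ be a real polynomial in $n$ variables, and consider the problem

$$\left|\begin{array}{ll}\min & f(x),\\ \text{with} & x\in\Omega.\end{array}\right.\tag{1}$$

**Assumption 1.** The set $\Omega\subseteq\mathbb R^n$ is nonempty and closed. Either it is compact or $f$ is radially unbounded on it.

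Let $f^\star$ be the optimal value, let $\mathcal A$ be the set of minimizers, and define

$$F\doteq f-f^\star,\qquad \mathcal L_\delta\doteq\{x\in\Omega:F(x)\le\delta\},\qquad R(\delta)\doteq\max_{x\in\mathcal L_\delta}\operatorname{dist}(x,\mathcal A).$$

The sets $\mathcal L_\delta$ are compact, and hence $R(\delta)\to0$ as $\delta\to0$.

Calafiore and Possieri [1] proposed to solve (1) by exact minimization along random lines, each of which is either parallel to a coordinate axis or uniformly oriented. Their Theorem 1 states that the iterates converge in probability to $\mathcal A$ if $\Omega$ is convex and full-dimensional and Assumption 1 holds. The method was extended to semialgebraic sets in [2]. The bounds on the convergence probability in [1] are given by integral recursions, with no explicit rate. The goal here is to find the order of the number of iterations needed to enter $\mathcal L_\varepsilon$.

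The classical route to a global rate for random search [3] is to bound the probability of hitting $\mathcal L_\varepsilon$ in a single step. For random lines, it gives $O(\varepsilon^{-(n-1)})$ iterations when $\mathcal L_\varepsilon$ contains a ball of radius of order $\varepsilon$ [4]. It gives $O(\varepsilon^{-(n-1)/2})$ when the radius is of order $\sqrt\varepsilon$, as at an interior minimizer [5]. Both exponents grow with the dimension. A geometric rate for a related subspace method is given in [6], under the assumption that a certain gap parameter is positive.

Exponents that do not depend on the dimension are known for unconstrained problems. For smooth convex objectives, $O(1/\varepsilon)$ random line searches suffice [7]. Under a Łojasiewicz inequality with exponent $\theta>1/2$, the classical rate of descent methods corresponds to $O(\varepsilon^{1-2\theta})$ iterations. This rate is extended in [8] to randomized subspace and block proximal methods, whose limit is in general only a critical point. For constrained problems, the feasible direction methods of [9], [10] have complexity guarantees for stationarity, but they use directions adapted to the constraints.

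The method of [1] is studied here without modification. Section II gives a global bound whose exponent is smaller than $m+1$ in every dimension, under a constraint qualification at the minimizers. It requires no convexity, isolated minimizers, strict complementarity or second-order condition. The same section improves the bound $O(\varepsilon^{-(n-1)})$ under exactly the hypotheses of [1]. Section III shows that the main bound is sharp, including a logarithmic factor that appears when $n-m=3$. Section IV shows that it is the exact complexity of each problem in a large class of degenerate problems on polyhedra.

## II. An upper bound on the number of iterations

Fix $p\in[0,1)$. The direction $s^k$ is uniform on $\{e_1,\dots,e_n\}$ with probability $p$, and uniform on $\mathbb S$ otherwise. The method of [1] is

$$x^{k+1}\in\arg\min\{f(y):\ y\in\Omega\cap(x^k+\mathbb Rs^k)\}.\tag{2}$$

A *random solution* is an adapted sequence that satisfies (2), with $s^k$ independent of the past. Ties may be broken in any nonanticipating way. Fix a level $\bar\delta>0$ and let

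$$T_\varepsilon\doteq\inf\{k:F(x^k)\le\varepsilon\},\qquad \mathcal T(\varepsilon)\doteq\sup\mathbb E[T_\varepsilon],$$

where the supremum is over all random solutions with $x^0\in\mathcal L_{\bar\delta}$.

For a single step from $x$, let $x^+$ be the next iterate and let $\rho\doteq|x^+-x|$. Let $\Gamma(x)$ be the mean of $F(x)-F(x^+)$ when the direction is uniform on $\mathbb S$. Since no step increases $f$, the method satisfies

$$\mathbb E[F(x)-F(x^+)]\ge(1-p)\Gamma(x).\tag{3}$$

**Assumption 2.** The set $\Omega$ and the integer $m\in\{0,\dots,n-1\}$ satisfy one of the following conditions.

(a) The set $\Omega$ is convex with nonempty interior, and $m=n-1$.

(b) The set $\Omega$ is defined by finitely many polynomial inequalities $g_i\le0$. For each $x^\star\in\mathcal A$, there is a vector $h$ such that $\langle\nabla g_i(x^\star),h\rangle<0$ for all $i$ active at $x^\star$. If $m<n-1$, the gradients of these constraints span a space of dimension at most $m$ at every point near $x^\star$.

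In (b), one can always take $m$ as in the abstract. The case $\Omega=\mathbb R^n$ corresponds to $m=0$.

Let $\chi(x)\doteq\operatorname{dist}(-\nabla f(x),N_\Omega(x))$. A number $\theta\in[0,1)$ is a *Łojasiewicz exponent* of (1) if, for some $\kappa\in(0,1]$,

$$\chi(x)\ge\kappa F(x)^\theta\quad\text{for all }x\in\Omega\text{ with }F(x)>0\text{ sufficiently small}.\tag{4}$$

If $\Omega$ is semialgebraic, such an inequality holds near each minimizer by [11, Thm. 3.1], applied to $f$ extended by $+\infty$ outside $\Omega$. Since $\mathcal A$ is compact, a Łojasiewicz exponent then exists.

Define

$$\ell\doteq n-m-1,\qquad \gamma\doteq m\theta+\max\{\theta-\tfrac12,0\}\min\{\ell,2\},$$

$$N(\varepsilon)\doteq\begin{cases}\log(1/\varepsilon), & \text{if }\gamma=0,\\ \varepsilon^{-\gamma}/\log(1/\varepsilon), & \text{if }\ell=2\text{ and }\theta>1/2,\\ \varepsilon^{-\gamma}, & \text{otherwise.}\end{cases}$$

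**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\theta$ be a Łojasiewicz exponent of (1). There is $C$, independent of $p$, such that*

$$\mathcal T(\varepsilon)\le\frac{C\,N(\varepsilon)}{1-p}\qquad\text{for all }\varepsilon\in(0,\tfrac12].$$

*Moreover, for every random solution starting in $\mathcal L_{\bar\delta}$ and every $\sigma\in(0,1)$,*

$$\mathbb P\big(F(x^i)\le\varepsilon,\ \forall i\ge K\big)\ge1-\sigma\qquad\text{if }K\ge\frac{C\,N(\varepsilon)}{1-p}\log\frac e\sigma.$$

*In particular, $\operatorname{dist}(x^k,\mathcal A)\to0$ almost surely.*

The proof adds up the contributions of improvements of all sizes $\Delta$. The next lemma bounds the probability of each size, using a target of width $\Delta$ in $m$ directions and up to $\sqrt\Delta$ in the others.

**Lemma 1.** *Under Assumptions 1 and 2, there are $\delta_0\in(0,\frac12]$ and $c>0$ with the following property. If $x\in\mathbb R^n$, $y\in\mathcal L_{\delta_0}$, $0<\Delta\le\delta_0$, $t\ge\max\{|x-y|,\Delta\}$, and $s$ is uniform on $\mathbb S$, then*

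$$\mathbb P\big(x+\mathbb Rs\text{ meets }\mathcal L_{F(y)+\Delta}\big)\ge c\,(\Delta/t)^m\min\{1,\sqrt\Delta/t\}^{\ell}.$$

*Proof.* Let $w=\Delta$ if $\ell=0$, and $w=\min\{\sqrt\Delta,t\}$ otherwise. In both cases, $\Delta\le w\le\min\{\sqrt\Delta,t\}$. We first construct a compact set $Q$ such that

$$Q\subset\mathcal L_{F(y)+\Delta}\cap(y+w\mathbb B),\qquad \operatorname{vol}Q\ge c\,\Delta^mw^{\ell+1}.\tag{5}$$

In case (a), fix a closed ball $B_0\subset\Omega$ and let $Q=(1-\beta\Delta)y+\beta\Delta B_0$. For a small constant $\beta>0$, (5) follows from the convexity of $\Omega$ and the local Lipschitz continuity of $f$.

In case (b), cover $\mathcal A$ by finitely many small balls centered at minimizers. This gives $\delta_0,r,\mu,L>0$ such that each $y\in\mathcal L_{\delta_0}$ admits an index set $I$ and a unit vector $h$ with the following properties:

- $\langle\nabla g_i(y),h\rangle\le-\mu$ for $i\in I$, and $g_i<0$ on $y+r\mathbb B$ for $i\notin I$;
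- the gradients and Hessians of $f$ and of the $g_i$ have norm at most $L$ on $y+r\mathbb B$;
- if $\ell\ge1$, the vectors $\nabla g_i(y)$, $i\in I$, lie in a subspace $E$ of dimension $m$.

If $\ell=0$, let $E=\mathbb R^n$. For $0<\beta\le\min\{1,r\}/3$, let $Q$ consist of the points $z=y+\beta\Delta h+a+b$ with

$$a\in E,\quad|a|\le\beta^2\Delta,\qquad b\in E^\perp,\quad|b|\le\beta w,\quad\langle\nabla f(y),b\rangle\le0.$$

The last condition retains at least half of the ball in $E^\perp$, so $Q$ has the required volume. Since $|z-y|\le3\beta w\le3\beta\sqrt\Delta$, Taylor's formula gives

$$g_i(z)\le(-\mu\beta+6L\beta^2)\Delta\quad(i\in I),\qquad f(z)-f(y)\le(L\beta+6L\beta^2)\Delta.$$

Thus, (5) holds for a small constant $\beta$.

Finally, $Q\subset x+2t\mathbb B$, and each ray from $x$ meets $Q$ in a set of length at most $2w$. In polar coordinates centered at $x$, this yields

$$\operatorname{vol}Q\le C\,t^{n-1}w\,\mathbb P(x+\mathbb Rs\text{ meets }Q).$$

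The claim follows from (5), because $n-1=m+\ell$. □

*Proof of Theorem 1.* Reduce $\delta_0$ so that (4) applies on $\mathcal L_{\delta_0}\setminus\mathcal A$. Let $x\in\Omega$ satisfy $\delta\doteq F(x)\in(0,\delta_0]$, and let $0<\Delta\le\delta/4$.

Firstly, we find a better point near $x$, by a standard argument from the theory of error bounds [13]. Let $\nu=\kappa\delta^\theta/4$, and let $y$ minimize

$$\max\{F(\cdot),\delta-2\Delta\}+\nu|\cdot-x|$$

on $\Omega$. Comparison with $x$ gives $F(y)\le\delta$ and $|y-x|\le2\Delta/\nu$. If $F(y)>\delta-2\Delta$, then $y$ is a local minimizer of $f+\nu|\cdot-x|$ on $\Omega$. The first-order optimality condition [12, Thm. 8.15] then gives $\chi(y)\le\nu<\kappa(\delta/2)^\theta$, which contradicts (4). Hence $F(y)\le\delta-2\Delta$.

Secondly, Lemma 1 with $t=2\Delta/\nu$ shows that, for a uniform direction,

$$\mathbb P\big(F(x)-F(x^+)\ge\Delta\big)\ge c\,\delta^{m\theta}\min\{1,\delta^{2\theta}/\Delta\}^{\ell/2}.$$

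Integrate over $\Delta\in(0,\delta/4]$. Since the right-hand side is nonincreasing in $\Delta$, we obtain

$$\Gamma(x)\ge c\,D(F(x)),\qquad D(\delta)\doteq\delta^{m\theta}\int_0^\delta\min\{1,\delta^{2\theta}/\Delta\}^{\ell/2}\,d\Delta.\tag{6}$$

If $x\in\mathcal L_{\bar\delta}$ and $F(x)>\delta_0/2$, then $\Gamma(x)\ge c$, by Lemma 1 with $y\in\mathcal A$, $\Delta=\delta_0/4$ and $t=1+\operatorname{diam}\mathcal L_{\bar\delta}$. As $D$ is nondecreasing, (6) therefore holds on all of $\mathcal L_{\bar\delta}\setminus\mathcal A$.

Let $\delta\le1/2$. The integral in (6) equals $\delta$ if $\theta\le1/2$ or $\ell=0$. Otherwise, it equals $\delta^{2\theta}+\delta^{\ell\theta}\int_{\delta^{2\theta}}^\delta\Delta^{-\ell/2}d\Delta$. This has order $\delta^{\theta+1/2}$ for $\ell=1$, order $\delta^{2\theta}\log(1/\delta)$ for $\ell=2$, and order $\delta^{2\theta}$ for $\ell\ge3$. Consequently,

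$$\delta/D(\delta)\asymp N(\delta)\ \text{ if }\gamma>0,\qquad \delta/D(\delta)=1\ \text{ if }\gamma=0.\tag{7}$$

Thirdly, the steps that start with $F(x^k)\in(\delta,2\delta]$ decrease $F$ by at most $2\delta$ in total. By (3) and (6), their expected number is at most $C\delta/((1-p)D(\delta))$. Hence

$$\mathbb E[T_\varepsilon]\le\frac C{1-p}\sum_{j\ge0:\ 2^j\varepsilon<\bar\delta}\frac{2^j\varepsilon}{D(2^j\varepsilon)}\le\frac{C\,N(\varepsilon)}{1-p}.\tag{8}$$

Here the terms with $2^j\varepsilon>1/2$ have a bounded sum, and the others are estimated by (7). When $\ell=2$ and $\theta>1/2$, one also uses $\log(1/\varepsilon)\le(1+j)\log(1/(2^j\varepsilon))$.

The same bound holds conditionally on the past at any time. Let $M$ be $e$ times the right-hand side of (8), rounded up. Markov's inequality, applied to successive blocks of $M$ steps, gives $\mathbb P(T_\varepsilon>jM)\le e^{-j}$. The remaining claims follow because $F(x^k)$ is nonincreasing and $R(\delta)\to0$. □

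*Remark 1.* For $m=0$, $n\ge4$ and $\theta>1/2$, the exponent is the classical one, $2\theta-1$, as in [8]. For $m=0$ and $n=3$, Theorem 1 improves on the classical rate by a logarithm. For $m=0$ and $n=2$, it halves the exponent. These gains come from rare long steps, which correspond to $\Delta\gg\delta^{2\theta}$ in (6).

A convex set that is not semialgebraic need not give rise to a Łojasiewicz exponent. The next result covers all the sets allowed in [1]. Its second part uses a known argument for generic quadratic growth; see [14] for linear objectives.

**Corollary 1.** *Let Assumptions 1 and 2(a) hold. Then $\mathcal T(\varepsilon)=o(\varepsilon^{-(n-1)})$. If $\Omega$ is compact, then, for almost every $q\in\mathbb R^n$, the problem with objective $f(x)-\langle q,x\rangle$ satisfies $\mathcal T(\varepsilon)=O(\varepsilon^{-(n-1)/2})$.*

*Proof.* Let $F(x)=\delta\in(0,\delta_0]$. Apply Lemma 1 with a nearest minimizer $y$, $\Delta=\delta/2$ and $t=\delta+R(\delta)$. It gives $\Gamma(x)\ge c\,\delta(1+R(\delta)/\delta)^{1-n}$. The bound $\Gamma\ge c$ above the level $\delta_0/2$ did not use (4). Counting steps as in (8), we get

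$$\mathcal T(\varepsilon)\le C+C\varepsilon^{1-n}\sum_{j\ge0:\ 2^{j+1}\varepsilon\le\delta_0}2^{-j(n-1)}\big(2^j\varepsilon+R(2^{j+1}\varepsilon)\big)^{n-1}.$$

The sum tends to zero by dominated convergence. It is $O(\varepsilon^{(n-1)/2})$ if $R(\delta)=O(\sqrt\delta)$.

For compact $\Omega$, the function $\psi(q)=\max_{x\in\Omega}(\langle q,x\rangle-f(x))$ is convex and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $q$. For such a $q$, there are $\bar x$ and $M>0$ with

$$\psi(q+\xi)\le\psi(q)+\langle\bar x,\xi\rangle+M|\xi|^2\quad\text{for all }\xi,$$

where large $\xi$ are covered by the Lipschitz property. For $x\in\Omega$, the choice $\xi=(x-\bar x)/(2M)$ gives

$$f(x)-\langle q,x\rangle+\psi(q)\ge|x-\bar x|^2/(4M).$$

Hence $R(\delta)=O(\sqrt\delta)$ for the perturbed problem. □

## III. Sharpness of the upper bound

In this section and the next, constants may also depend on $p$. Let $a$ and $b$ be the projections of a uniform $s\in\mathbb S$ onto orthogonal subspaces of dimensions $m$ and $\ell$. For $r_1,r_2>0$,

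$$\mathbb P(|a|\le r_1,\ |b|\le r_2)\le C\,r_1^m\min\{1,r_2\}^\ell.\tag{9}$$

Indeed, $s=\xi/|\xi|$ with $\xi$ uniform on $\mathbb B$, and the projections of $\xi$ are no longer than those of $s$.

**Theorem 2.** *Let $n\ge2$, $0\le m\le n-1$, and let $d\ge4$ be even. There are a convex polynomial of degree $d$ and a cone defined by $m$ linear inequalities that satisfy Assumptions 1 and 2(b), have Łojasiewicz exponent $\theta=1-1/d$, and give*

$$\mathcal T(\varepsilon)\asymp N(\varepsilon)\quad\text{as }\varepsilon\to0,\ \text{ for each }p\in[0,1).$$

*Proof.* Choose orthonormal coordinates $(u,v,z)\in\mathbb R^m\times\mathbb R^\ell\times\mathbb R$ whose first entry is $(x_1+\dots+x_n)/\sqrt n$. Let

$$\Omega=\{u\ge0\},\qquad f=F=U+|v|^2+z^d,\qquad U\doteq u_1+\dots+u_m.\tag{10}$$

If $u\ne0$, then $\chi\ge1$. If $u=0$, then $\chi^2=4|v|^2+d^2z^{2d-2}\ge cF^{2\theta}$ near the origin. Thus (4) holds, and Theorem 1 gives the upper bound.

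For the lower bound, let $\delta=4\varepsilon$ be small, let $\eta=d\delta^\theta$, and let $x\in\mathcal L_\delta$. Apply Lemma 1 with $y=(0,v,z)$, $\Delta=U/2$, $t=U$, and again with $y=(u,0,z)$, $\Delta=|v|^2/2$, $t=|v|$, omitting either application if its $\Delta$ vanishes. With (3), this gives

$$\mathbb E[F(x)-F(x^+)]\ge c_1(U+|v|^{m+2}).\tag{11}$$

Next, we bound the progress in the last coordinate,

$$\omega\doteq\max\{0,z^d-(z^+)^d\}\le\min\{\delta,\eta\rho\}.$$

Let $a$ and $b$ be the $u$- and $v$-components of the direction. We have $\rho|a|\le U+U^+$ and $|v^+|^2-|v|^2\ge\rho^2|b|^2-2\rho|v||b|$. Hence $F(x^+)\le F(x)$ implies

$$\rho|a|+\rho^2|b|^2\le2U+2\rho|v||b|+\omega.$$

Fix $K\ge1$. If $\omega>U/K$, then $\rho>0$ and $2U+\omega\le3K\eta\rho$, so that

$$|a|+\rho|b|^2\le2|v||b|+3K\eta.$$

Distinguishing whether or not $|v||b|\ge K\eta$, and using $\omega\le\eta\rho$, we find that one of the following always holds:

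(i) $\omega\le U/K$;

(ii) $|a|\le5|v|$ and $\omega\le5|v|^2/K$;

(iii) $|a|\le5K\eta$ and $\omega|b|^2\le5K\eta^2$.

For a uniform direction, (9) shows that case (ii) contributes at most $C|v|^{m+2}/K$ to $\mathbb E[\omega]$. Case (iii) contributes at most

$$\int_0^\delta\mathbb P\big(|a|\le5K\eta,\ |b|^2\le5K\eta^2/\Delta\big)\,d\Delta\le C_KD(\delta).$$

The same bounds hold for coordinate directions. If $m\ge1$, then $|a|\ge n^{-1/2}$, which excludes (ii) and (iii) for small $\delta$. If $m=0$, then the bound for (ii) is immediate, and $|b|\ge n^{-1/2}$ turns (iii) into $\omega\le5Kn\eta^2\le C_KD(\delta)$. Therefore,

$$\mathbb E[\omega]\le\frac{C_1}K(U+|v|^{m+2})+C_KD(\delta),\tag{12}$$

where $C_1$ does not depend on $K$.

Choose $K\ge2C_1/c_1$ and define $\Phi\doteq2z^d-F$. Then $\Phi\le F$ on $\Omega$. By (11) and (12),

$$\mathbb E[\Phi(x^+)]\ge\Phi(x)-CD(\delta)\qquad\text{for all }x\in\mathcal L_\delta.$$

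Start at $x^0=(0,0,\delta^{1/d})$, where $\Phi=\delta$. Since $\Phi$ is bounded on $\mathcal L_\delta$ and $\mathbb E[T_\varepsilon]<\infty$, optional stopping gives

$$\varepsilon\ge\mathbb E[\Phi(x^{T_\varepsilon})]\ge4\varepsilon-CD(4\varepsilon)\,\mathbb E[T_\varepsilon].$$

The claim follows from (7). □

**Corollary 2.** *Let $\gamma^\star\doteq\min\{m+1,(n+m-1)/2\}$. Every problem with semialgebraic $\Omega$ that satisfies Assumptions 1 and 2 has $\mathcal T(\varepsilon)=O(\varepsilon^{-\gamma'})$ for some $\gamma'<\gamma^\star$. For each $n$ and $m$, this fails if $\gamma^\star$ is replaced by a smaller number.*

*Proof.* We have $\gamma<\gamma^\star$ for $\theta<1$, and $\gamma\to\gamma^\star$ as $\theta\to1$. Apply Theorem 1, and Theorem 2 with $d\to\infty$. □

Taking $m=n-1$ shows that the exponent $n-1$ in Corollary 1 is also optimal.

## IV. Exact complexity of degenerate problems on polyhedra

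The examples (10) are convex and separable in rotated coordinates. On a nonconvex problem, exact line minimization can jump between distant parts of a curved valley, and this could make the method faster. We show that such jumps do not change the order of the complexity under the following assumption.

**Assumption 3.** The set $\Omega$ is a polyhedron with nonempty interior, possibly $\mathbb R^n$, and $\mathcal A=\{x^\star\}$. Let $V$ be the linear space parallel to the smallest face containing $x^\star$, and let $m$ be its codimension. The following conditions hold.

(a) The vector $-\nabla f(x^\star)$ lies in the relative interior of $N_\Omega(x^\star)$.

(b) The restriction of the quadratic form $\nabla^2f(x^\star)$ to $V$ is singular and has rank at least three.

(c) If $p>0$, then no $e_i$ lies in $V$ when $m\ge1$, and no $e_i$ lies in $\ker\nabla^2f(x^\star)$ when $m=0$.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $p<1$. There is a rational $\alpha>2$ such that $R(\varepsilon)\asymp\varepsilon^{1/\alpha}$. The number $\theta=1-1/\alpha$ is a Łojasiewicz exponent and, as $\varepsilon\to0$,*

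$$\mathcal T(\varepsilon)\asymp\frac{R(\varepsilon)^{m+2}}{\varepsilon^{m+1}}\asymp N(\varepsilon).$$

The lower bound rests on an inequality between the mean length of a step and the mean decrease that it produces.

**Lemma 2.** *Under Assumptions 1 and 3, there are $\delta_1,C>0$ such that*

$$\mathbb E[\rho]\le C\,\Gamma(x)^{\frac{m+1}{m+2}}\qquad\text{for all }x\in\mathcal L_{\delta_1}.$$

*Proof.* Translate $x^\star$ to the origin. The claim is trivial at $x=0$. Otherwise, let $\eta\doteq\Gamma(x)^{1/(m+2)}$, which is positive by Lemma 1. We must show that $\mathbb E[\rho]\le C\eta^{m+1}$. By the choice of $\delta_1$, the quantities $|x|$, $|x^+|$, $\rho$ and $\eta$ can be assumed as small as needed.

*Step 1: local structure.* Use orthonormal coordinates $(u,w)\in V^\perp\times V$. Near the origin, $\Omega$ coincides with $\mathcal K\times V$, where $\mathcal K$ is a polyhedral cone with nonempty interior in $V^\perp$. By Assumption 3(a), $\nabla f(0)\in V^\perp$ and $\langle\nabla f(0),u\rangle\ge c|u|$ on $\mathcal K$. Hence

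$$F(u,w)-F(0,w)\asymp|u|\tag{13}$$

at feasible points near the origin.

The Hessian on $V$ is positive semidefinite. Split $w=(v,z)$, where $v\in\mathbb R^3$ corresponds to three eigenvectors with positive eigenvalues. By the implicit function theorem, $F(0,\cdot,z)$ has a nondegenerate local minimizer $\varphi(z)$, with $\varphi$ smooth and $\varphi(0)=0$. Let $\pi(x)\doteq(0,\varphi(z),z)$ and $\tilde v\doteq v-\varphi(z)$. Then

$$H(x)\doteq F(x)-F(\pi(x))\asymp|u|+|\tilde v|^2.\tag{14}$$

Let $y\in\Omega$ satisfy $G\doteq F(x)-F(y)>0$. Lemma 1 with $\Delta=G/2$ gives $\Gamma(x)\ge cG$ if $|x-y|\le CG$, and $\Gamma(x)\ge cG^{1+m/2}$ if $|x-y|\le C\sqrt G$. Apply the first bound to $y=(0,w)$. Apply the second to $y=\pi(x)$ and to $y=(u,w-\nabla_wF(x)/L)$, where $L$ bounds the Hessian near the origin. The result is

$$|u|\le C\eta^{m+2},\qquad|\tilde v|\le C\eta,\qquad|\nabla_wF(x)|\le C\eta.\tag{15}$$

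By (13) and $F(x^+)\le F(x)$, we have $c|u^+|\le C|u|+F(0,w)-F(0,w^+)$. By (15), $|\nabla_wF(0,w)|\le C\eta$. Thus, if $a$ is the $u$-component of the direction,

$$\rho|a|\le|u|+|u^+|\le C(\eta^{m+2}+\eta\rho+\rho^2).\tag{16}$$

*Step 2: coordinate steps and short steps.* Suppose that the direction is some $e_i$, and use Assumption 3(c). If $m\ge1$, then $|a|\ge c$, and (16) gives $\rho\le C\eta^{m+2}$. If $m=0$, the second derivative along $e_i$ is at least $c$ near the origin. Then $0\ge F(x^+)-F(x)\ge-C\eta\rho+c\rho^2$, whence $\rho\le C\eta$.

From now on, the direction is uniform. Steps with $\rho\le\eta^{m+1}$ contribute at most $\eta^{m+1}$ to $\mathbb E[\rho]$. If $\eta^{m+1}<\rho\le\eta$, then $|a|\le C\eta$ by (16). By (9), this has probability at most $C\eta^m$, so these steps contribute at most $C\eta^{m+1}$.

*Step 3: classes of long steps.* Let $\rho>\eta$. From (14)–(16) and $|\tilde v^+|\le|\tilde v|+C\rho$, we get $H(x^+)\le C\rho^2$. Assign to the step two numbers $t,\tau\in\{2^j\eta:j\ge0\}$: the number $t$ satisfies $t/2<\rho\le t$, and $\tau$ is the smallest one with $H(x^+)\le\tau t$. Then

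$$\eta\le\tau\le Ct,\qquad\eta\le t\le1.$$

Fix a class $(t,\tau)$ that occurs, and let $\Delta=\tau t$. The directions for which some minimizer on the line belongs to this class form a semialgebraic set. Let $P(t,\tau)$ be its probability, and let $Y$ be the set of vectors $\xi$ with $t/2\le|\xi|\le t$ that have such a direction. Then $\operatorname{vol}Y\asymp t^nP(t,\tau)$. Each $\xi\in Y$ admits a minimizer $x^+=x+\lambda\xi$ in the class, with $1/2\le|\lambda|\le2$. We bound $P(t,\tau)$ in two ways.

*Step 4: few lines return close to the valley.* Write $\xi=(\xi_u,\xi_v,\xi_z)\in Y$. Since $\eta^2\le\Delta$, (14) and (15) give $|u|,|u^+|\le C\Delta$ and $|\tilde v|,|\tilde v^+|\le C\sqrt\Delta$. Hence $|\xi_u|\le C\Delta$, and $\xi_v$ lies within $C\sqrt\Delta$ of the curve

$$\lambda\mapsto\frac{\varphi(z+\lambda\xi_z)-\varphi(z)}\lambda=\int_0^1\varphi'(z+r\lambda\xi_z)\,\xi_z\,dr,\qquad|\lambda|\le2.$$

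For fixed $\xi_z$, this curve has length at most $Ct^2$. Its neighborhood of radius $C\sqrt\Delta$ in $\mathbb R^3$ therefore has volume at most $C(\Delta^{3/2}+t^2\Delta)$. By Fubini's theorem,

$$\operatorname{vol}Y\le C\Delta^m(\Delta^{3/2}+t^2\Delta)\,t^{n-m-3},$$

that is,

$$t\,P(t,\tau)\le C\tau^{m+1}\big(\sqrt{\tau/t}+t\big).\tag{17}$$

*Step 5: lines that land higher have better lines nearby.* We claim that

$$t\,P(t,\tau)\le C\eta^{m+2}/\tau.\tag{18}$$

For $\tau=\eta$, this follows from (17). Let $\tau>\eta$ and $\xi\in Y$. Then $H(x^+)>\Delta/2$, so $y=\pi(x^+)$ satisfies $F(y)\le F(x)-\Delta/2$. Define

$$\mathcal B\doteq\{(u',w'):|u'|\le\Delta,\ |w'|\le\sqrt\Delta\},$$

$$Q\doteq y+\{(u',w')\in\beta\mathcal B:\ u'\in\mathcal K,\ \langle\nabla_wF(y),w'\rangle\le0\}.$$

For a small constant $\beta$, Taylor's formula gives $Q\subset\mathcal L_{F(x)-\Delta/4}$. Moreover, $\operatorname{vol}Q\ge c\operatorname{vol}\mathcal B$, and $Q\subset x^++C\mathcal B$ by (14). It follows that

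$$\lambda^{-1}(Q-x)\subset\xi+C\mathcal B\subset C_2t\,\mathbb B$$

for a constant $C_2$, where the last inclusion uses $\Delta\le Ct^2$.

Let $Z$ be the set of $\zeta\in C_2t\,\mathbb B$ such that $x+\mathbb R\zeta$ meets $\mathcal L_{F(x)-\Delta/4}$. It contains $\lambda^{-1}(Q-x)$, whose volume is at least $c\operatorname{vol}\mathcal B$. Since $Z$ and $\mathcal B$ do not depend on $\xi$, integration gives

$$c\operatorname{vol}\mathcal B\,\operatorname{vol}Y\le\int_Y\operatorname{vol}\big(Z\cap(\xi+C\mathcal B)\big)\,d\xi\le\operatorname{vol}Z\,\operatorname{vol}(C\mathcal B).$$

By Markov's inequality, $\operatorname{vol}Z\le Ct^n\Gamma(x)/\Delta$. Thus $P(t,\tau)\le C\Gamma(x)/\Delta$, which is (18).

*Step 6: summation.* Take the geometric mean of (17) and (18), with weight $q=1/(2m+4)$ on the former. This yields

$$t\,P(t,\tau)\le C\eta^{m+1}(\eta/\tau)^{1/2}\big((\tau/t)^{q/2}+t^q\big).$$

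The last factor has a bounded sum over dyadic $t\in[c\tau,1]$. The factor $(\eta/\tau)^{1/2}$ has a bounded sum over dyadic $\tau\ge\eta$. Hence the long steps contribute at most $C\eta^{m+1}$ to $\mathbb E[\rho]$. □

*Proof of Theorem 3.* Again let $x^\star=0$. The function $R$ is semialgebraic and positive, and it tends to zero. Its Puiseux expansion gives $R(\varepsilon)\asymp\varepsilon^{1/\alpha}$ for some rational $\alpha>0$. Along a null vector $w$ of the Hessian on $V$, we have $F(tw)=O(|t|^3)$, so that $\alpha>2$.

Firstly, we show that $|x|\chi(x)\ge F(x)/2$ near the origin. The argument is classical; see [15] for the unconstrained case. If the inequality fails arbitrarily close to the origin, the curve selection lemma [16] gives an analytic arc $x(t)\in\Omega$, with $x(0)=0$, on which it fails for all small $t>0$. Both $\dot x(t)$ and $-\dot x(t)$ are tangent to $\Omega$, so $\dot x(t)$ is orthogonal to $N_\Omega(x(t))$. Therefore,

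$$\chi(x(t))\,|\dot x(t)|\ge\left|\tfrac d{dt}F(x(t))\right|.$$

Let $i$ and $j$ be the orders of vanishing of $x(t)$ and $F(x(t))$. Then $j\ge i$, and $|x|\chi/F\ge j/i-o(1)$ along the arc, which is a contradiction.

Since $|x|\le R(F(x))$, inequality (4) holds with $\theta=1-1/\alpha>1/2$. Assumption 2(b) holds as well, and $\ell\ge3$ because $\dim V\ge4$. Thus Theorem 1 gives the upper bound, with

$$\gamma=(m+2)\theta-1=m+1-(m+2)/\alpha.$$

Secondly, fix $K$ such that $R(K\varepsilon)\ge2R(\varepsilon)$ for all small $\varepsilon$. Start at a point of $\mathcal L_{K\varepsilon}$ of norm $R(K\varepsilon)$. The iterates must travel a distance of at least $R(\varepsilon)$ to enter $\mathcal L_\varepsilon$. By Lemma 2 and Hölder's inequality,

$$R(\varepsilon)\le C\,\mathbb E\sum_{k<T_\varepsilon}\Gamma(x^k)^{\frac{m+1}{m+2}}\le C\Big(\mathbb E\sum_{k<T_\varepsilon}\Gamma(x^k)\Big)^{\frac{m+1}{m+2}}\,\mathbb E[T_\varepsilon]^{\frac1{m+2}}.$$

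By (3), the expectation in parentheses is at most $K\varepsilon/(1-p)$. Hence $\mathbb E[T_\varepsilon]\ge cR(\varepsilon)^{m+2}/\varepsilon^{m+1}$. □

The following remark and example discuss the scope of Theorem 3.

*Remark 2.* The rank three in Assumption 3(b) cannot be replaced by two. For $\ell=2$, problem (10) meets all the other requirements, but Theorem 2 shows that its complexity is smaller than $R(\varepsilon)^{m+2}/\varepsilon^{m+1}$ by a factor of order $\log(1/\varepsilon)$. Assumption 3(c) cannot be dropped either. If (10) is written in the original coordinates, then the consecutive directions $e_1,\dots,e_n$ reach the minimizer exactly, so $\mathcal T$ is bounded for $p>0$.

*Example 1.* Let $r=n-m\ge4$. Choose orthonormal coordinates $(u,z)\in\mathbb R^m\times\mathbb R^r$ whose first entry is $(x_1+\dots+x_n)/\sqrt n$. On $\Omega=\{u\ge0\}$, consider the quartic

$$f=u_1+\dots+u_m+z_1^4+\sum_{j=2}^r(z_{j-1}-z_j^2)^2,$$

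which is built on a standard chain of squares; compare [17]. Assumptions 1 and 3 hold, and the Hessian on $V$ has rank $r-1$.

On $\mathcal L_\varepsilon$, induction gives $|z_j|\le C\varepsilon^{2^{-j-1}}$. This order is attained at the point with $u=0$, $z_1=\varepsilon^{1/4}$ and $z_j=\sqrt{z_{j-1}}$. Thus $\alpha=2^{r+1}$, and Theorem 3 gives

$$\mathcal T(\varepsilon)\asymp\varepsilon^{-(m+1)+(m+2)\,2^{-(n-m+1)}}.$$

For fixed $m$, the threshold $m+1$ of Corollary 2 is therefore approached exponentially fast in $n$ by polynomials of degree four.

## References

[1] G. C. Calafiore and C. Possieri, "A variation on a random coordinate minimization method for constrained polynomial optimization," in *IEEE Conf. Decis. Control*, Miami, FL, 2018.

[2] G. C. Calafiore, C. Novara, and C. Possieri, "Control analysis and design via randomised coordinate polynomial minimisation," *Int. J. Control*, vol. 95, no. 1, pp. 158–172, 2022.

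[3] F. J. Solis and R. J.-B. Wets, "Minimization by random search techniques," *Math. Oper. Res.*, vol. 6, no. 1, pp. 19–30, 1981.

[4] C. Cartis, E. Massart, and A. Otemissov, "Global optimization using random embeddings." arXiv:2107.12102, 2021.

[5] J. Kirschner, M. Mutný, N. Hiller, R. Ischebeck, and A. Krause, "Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces." arXiv:1902.03229, 2019.

[6] K. Gupta, S. D. Miller, P. Ravikumar, and R. Venkatesan, "Stochastic global optimization of continuous functions via random walks on Grassmannians." arXiv:2605.14151, 2026.

[7] S. U. Stich, C. L. Müller, and B. Gärtner, "Optimization of convex functions with random pursuit," *SIAM J. Optim.*, vol. 23, no. 2, pp. 1284–1309, 2013.

[8] Z. Yang, L. Jiang, T. Liu, and M.-C. Yue, "An error bound-based convergence analysis framework for a class of randomized algorithms." arXiv:2603.17438, 2026.

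[9] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, "Direct search based on probabilistic feasible descent for bound and linearly constrained problems," *Comput. Optim. Appl.*, vol. 72, pp. 525–559, 2019.

[10] D. Greenstein and N. Hallak, "Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization." arXiv:2611.07691, 2026.

[11] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, no. 4, pp. 1205–1223, 2007.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[13] A. D. Ioffe, "Metric regularity and subdifferential calculus," *Russian Math. Surveys*, vol. 55, no. 3, pp. 501–558, 2000.

[14] J. Bolte, A. Daniilidis, and A. S. Lewis, "Generic optimality conditions for semialgebraic convex programs," *Math. Oper. Res.*, vol. 36, no. 1, pp. 55–70, 2011.

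[15] J. Gwoździewicz, "The Łojasiewicz exponent of an analytic function at an isolated zero," *Comment. Math. Helv.*, vol. 74, pp. 364–375, 1999.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[17] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, pp. 213–221, 1999.
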